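# Universal integral layers for the synchronization of Lorenz-type systems on directed hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

On a directed hypergraph, diffusive coupling with positive weights can be destabilizing, and an integral coupling layer has recently been observed to counteract this effect. We ask which integral layers are *universal*, in the sense that they globally synchronize every proportional hypergraph layer once the integral gain is large enough. We consider Lorenz-type nodes, which have one linearly damped coupled variable, contracting internal dynamics and heterogeneous constant disturbances. The integral layer is linear, while each proportional hyperedge carries its own nondecreasing Lipschitz protocol. For networks of at least five nodes, we give a complete answer. Up to an input common to all nodes, a universal layer must be a directed star, whose centre is one node or a convex combination of two. A star works for all linear protocols exactly when its gains are distinct. It works for all nonlinear protocols exactly when the square roots of its gains can be ordered so that none is an integer combination of the later ones. For example, the star with gains $1,2,\dots,N-1$ is universal for $N$ chaotic Lorenz systems if and only if $N\le 9$.

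## 1. Introduction

In many networks, an agent responds to the aggregate state of a group rather than to single neighbours. Directed hypergraphs with hyperdiffusive coupling describe such interactions [1, 2]. Their Laplacians are those of signed graphs and can have eigenvalues with negative real part even when all weights are positive. Stronger coupling can then push the agents apart.

Heterogeneity is a second obstacle to synchronization, and distributed proportional-integral coupling is a standard remedy [3]. Burbano Lombana and di Bernardo allowed the two actions to use different graphs. They obtained global consensus conditions for linear agents on undirected layers [4], and a local analysis for nonlinear agents [5].

Thomas Vadakkan, De Lellis and di Bernardo [6] extended this scheme to directed hypergraphs. Their Master Stability Function gives local stability conditions when the two Laplacians are simultaneously triangularizable, or when the integral layer is complete. They also showed numerically that a complete integral layer can compensate a negative eigenvalue of the proportional layer in a network of Lorenz systems. Fast switching is another way to recover local stability on directed hypergraphs [7]. In both cases, the stability conditions must be checked for the hypergraph at hand.

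The present work asks whether one integral layer can serve all hypergraphs, so that only a scalar gain remains to be tuned. We treat the Lorenz-type nodes of Assumption 1, a linear integral layer, and nondecreasing Lipschitz protocols that may differ between hyperedges. In this setting our contributions are the following.

1. Stars whose gains satisfy an arithmetic condition give global exponential synchronization on every directed hypergraph at large gain. For linear protocols, distinct gains suffice (Theorem 1).
2. For $N\ge5$, every integral layer that is not equivalent to a star with distinct gains fails at all large gains on some hypergraph with linear protocols. This includes the complete graph and every other undirected graph (Theorem 2).
3. The arithmetic condition is necessary for nonlinear protocols (Theorem 3).

Some of the ingredients are classical. The stability of a stiff linear oscillator is governed by the damping seen by each of its eigenspaces, as is known from the theory of indefinite damping [8, 9]. We use first-order averaging [10], which Tuna applied to nonlinearly coupled harmonic oscillators of high frequency [11]. Avoiding frequency resonances is familiar from extremum seeking [12]. Koerts et al. [13] characterized parameter-independent stability of passive second-order networks, where the damping cannot be destabilizing. To our knowledge, universal integral layers have not been considered before.

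Section 2 fixes the notation and Section 3 states the problem. Section 4 proves the results, Section 5 applies them to Lorenz systems, and Section 6 concludes.

## 2. Preliminaries

We write $\mathbf e_i$ for the unit vectors of $\mathbb R^N$, $1_N$ for the vector of ones, and $1_H$ for the indicator vector of a set $H$ of nodes. The transverse space is $V=\mathbb R^N/\mathbb R1_N$. Matrices with zero row sums act on $V$, and vectors orthogonal to $1_N$ define linear functionals on $V$. The imaginary unit is $\mathrm i$, and products of vectors such as $e^{\mathrm i\theta}\xi$ are taken componentwise.

### 2.1. Hypergraphs

A directed hyperedge $e$ has disjoint nonempty sets of tails $\mathcal T(e)$ and heads $\mathcal H(e)$. It carries probability vectors $\alpha_e,\beta_e\in\mathbb R^N$, supported in $\mathcal T(e)$ and $\mathcal H(e)$ respectively. It also carries a *protocol* $g_e:\mathbb R\to\mathbb R$, which is nondecreasing and globally Lipschitz, with $g_e(0)=0$.

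A *proportional layer* is a finite, possibly empty, family of hyperedges. Its *strength* is $\sum_e\operatorname{Lip}(g_e)$, and its coupling term is

$$G(y)=\sum_e 1_{\mathcal H(e)}\,g_e(\alpha_e^{\mathrm T}y-\beta_e^{\mathrm T}y).$$

The layer is *linear* if $g_e(s)=\sigma_es$ for every $e$. Then $G(y)=-L^Py$, where $L^P=\sum_e\sigma_e1_{\mathcal H(e)}(\beta_e-\alpha_e)^{\mathrm T}$. For $i\in H$ and $j\notin H$, we denote by $(H,i,j)$ the linear hyperedge with Laplacian $1_H(\mathbf e_i-\mathbf e_j)^{\mathrm T}$.

### 2.2. Resonances and averaging

Let $\omega=(\omega_2,\dots,\omega_N)$ have positive entries. A nonempty set $S\subseteq\{2,\dots,N\}$ is *resonant* if, for every $k\in S$, the frequency $\omega_k$ is an integer combination of the $\omega_l$ with $l\in S\setminus\{k\}$. Two equal frequencies form a resonant set, and so do the frequencies $1,2,3$.

There is no resonant set if and only if the frequencies can be ordered so that none is an integer combination of the later ones. Indeed, without resonant sets such an order is obtained by removing one index at a time. Conversely, the first element of a resonant set would violate such an order.

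Let $\mathbb T$ be the closure of $\{\omega t:t\in\mathbb R\}$ in $(\mathbb R/2\pi\mathbb Z)^{N-1}$, and let $\langle\cdot\rangle$ be the Haar average over $\theta\in\mathbb T$. For an integer vector $m$, the average $\langle e^{\mathrm i m\cdot\theta}\rangle$ is $1$ if $m\cdot\omega=0$, and $0$ otherwise. Approximation by trigonometric polynomials then gives

$$\langle e^{\pm\mathrm i\theta_k}f\rangle=0 \tag{1}$$

whenever $f$ is a continuous function of $(\theta_l)_{l\in S}$ and $\omega_k$ is not an integer combination of $(\omega_l)_{l\in S}$.

We need the averaging theorem in a form that is uniform in the amplitude.

**Lemma 1.** *Fix $\omega$ and $M,T,\varepsilon>0$, and put $\Omega=\sqrt\sigma\,\omega$. For all sufficiently large $\sigma$, the following holds. Let $\Phi:\mathbb C^{N-1}\to\mathbb C^{N-1}$ be any $M$-Lipschitz map with $\Phi(0)=0$, and let*

$$\dot\chi=\mathrm i\Omega\chi+\Phi(\chi)+p(t),\qquad \dot\xi=\langle e^{-\mathrm i\theta}\Phi(e^{\mathrm i\theta}\xi)\rangle,\qquad \xi(0)=\chi(0),$$

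*with $p$ continuous. Then, for $0\le t\le T$,*

$$|\chi(t)-e^{\mathrm i\Omega t}\xi(t)|\le\varepsilon|\chi(0)|+e^{MT}\int_0^t|p(s)|\,ds .$$

*Proof.* Put $f(s,\theta)=e^{-\mathrm i\theta}\Phi(e^{\mathrm i\theta}\xi(s))$. Gronwall's inequality, applied to $e^{-\mathrm i\Omega t}\chi-\xi$, bounds the left-hand side by $e^{MT}(E+\int_0^t|p|)$, where

$$E=\sup_{t\le T}\Big|\int_0^t\big(f(s,\Omega s)-\langle f(s,\cdot)\rangle\big)\,ds\Big| .$$

If $\chi(0)=0$, then $E=0$. Otherwise, replacing $\Phi$ by $\Phi(R\,\cdot)/R$ with $R=|\chi(0)|$, we may assume $|\chi(0)|=1$.

The possible functions $f$ now form a bounded equi-Lipschitz family on $[0,T]\times\mathbb T$. By the Arzelà–Ascoli and Stone–Weierstrass theorems, this family is approximated to any accuracy by finitely many finite sums of terms $s^ne^{\mathrm im\cdot\theta}$. Each such term contributes $0$ to $E$ if $m\cdot\omega=0$, and $O(\sigma^{-1/2})$ otherwise. Hence $E\to0$ uniformly as $\sigma\to\infty$. ∎

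## 3. Problem Statement

We consider $N\ge2$ nodes with states $x_i=[y_i;z_i]\in\mathbb R\times\mathbb R^{n-1}$, coupled through $y=[y_1;\dots;y_N]$:

$$
\begin{aligned}
\dot y_i&=-ay_i+h(z_i)+\mu_i+G_i(y)+u_i,\\
\dot z_i&=b(y_i,z_i),\\
\dot u&=-\sigma L^Iy,\qquad u(0)=0 .
\end{aligned}\tag{2}
$$

The $\mu_i$ are constant disturbances and $\sigma>0$ is the integral gain. The *integral layer* $L^I$ is any real matrix with zero row sums. This covers all linear hyperdiffusive layers, with gains of either sign.

Let $K$ be the operator induced by $L^I$ on $V$. Two integral layers are *equivalent* if they induce the same $K$, that is, if they differ by an input common to all nodes. The following assumption holds throughout.

**Assumption 1 (Lorenz-type nodes).** *We have $a>0$, $h\in C^2$ and $b\in C^1$. There are $c>0$ and $z^\circ\in\mathbb R^{n-1}$ such that $b_0:=\sup_{y\in\mathbb R}|b(y,z^\circ)|<\infty$ and*

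$$(z-z')^{\mathrm T}\big(b(y,z)-b(y,z')\big)\le-c|z-z'|^2\qquad\text{for all } y,z,z'.$$

The chaotic Lorenz system satisfies this assumption (Section 5). Whatever $y_i(t)$ does, the assumption gives

$$|z_i(t)-z^\circ|\le e^{-ct}|z_i(0)-z^\circ|+b_0/c . \tag{3}$$

In particular, solutions of (2) exist for all $t\ge0$. We measure the disagreement by $d(t)=\max_{i,j}|x_i(t)-x_j(t)|$.

**Definition 1.** An integral layer *synchronizes* a proportional layer if, for every $\mu\in\mathbb R^N$, there is $\sigma_0$ such that $d(t)\to0$ for all $\sigma\ge\sigma_0$ and all $x(0)$. It is *universal* if it synchronizes every proportional layer, and *linearly universal* if it synchronizes every linear one.

The problem is to determine these two classes of integral layers.

## 4. Results

Suppose first that $K$ is diagonalizable with positive eigenvalues $\kappa_2,\dots,\kappa_N$. Let $v_k$ be a basis of real eigenvectors and $w_k\perp1_N$ the dual basis. Define

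$$\omega_k=\sqrt{\kappa_k},\qquad \Omega_k=\sqrt\sigma\,\omega_k,\qquad \eta_k=w_k^{\mathrm T}y,\qquad F_k(\eta)=w_k^{\mathrm T}G\Big(\sum_l\eta_lv_l\Big).$$

We call $\eta_k$ the $k$th mode. Writing $h(z)=[h(z_1);\dots;h(z_N)]$, introduce

$$\chi_k=\eta_k-\frac{\mathrm i}{\Omega_k}w_k^{\mathrm T}(u+\mu),\qquad \tilde\chi_k=\chi_k-\frac{\mathrm i}{\Omega_k}w_k^{\mathrm T}h(z).$$

By (2), both $\chi$ and $\tilde\chi$ solve the first equation of Lemma 1 with $\Phi(\chi)=-a\Re\chi+F(\Re\chi)$. Their respective inputs are

$$p_k=w_k^{\mathrm T}h(z),\qquad \tilde p_k=-\frac{\mathrm i}{\Omega_k}\sum_i (w_k)_i\,Dh(z_i)\,b(y_i,z_i). \tag{4}$$

The averaged system is

$$\dot\xi_k=-\frac a2\xi_k+\langle e^{-\mathrm i\theta_k}F_k(\eta)\rangle,\qquad \eta_l=\Re(\xi_le^{\mathrm i\theta_l}). \tag{5}$$

Since $K$ is invertible, there is also a vector $w_1$ with $w_1^{\mathrm T}L^I=0$ and $w_1^{\mathrm T}1_N=1$. Then $w_1^{\mathrm T}u\equiv0$, so

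$$\frac{d}{dt}w_1^{\mathrm T}y=-a\,w_1^{\mathrm T}y+w_1^{\mathrm T}\big(h(z)+\mu+G(y)\big). \tag{6}$$

The term $G(y)$ depends only on $\eta$. By (3) and (6), a bound on $\eta$ therefore gives a bound on $x$ that does not depend on $\sigma$. Likewise, an ultimate bound on $\eta$ gives an ultimate bound on $x$ that depends on neither $\sigma$ nor $x(0)$.

### 4.1. Sufficient conditions for universality

**Proposition 1.** *Let $K$ have distinct positive eigenvalues. Fix $\mu$, $\Lambda>0$, $0\le\ell<a$ and $0<\gamma<\min\{(a-\ell)/2,c\}$. Consider the proportional layers of strength at most $\Lambda$ for which every $F_k(\eta)-\ell\eta_k$ is nonincreasing in $\eta_k$. If there is a resonant set, consider only the linear ones among them.*

*There is $\sigma_0$ such that, for all these layers and all $\sigma\ge\sigma_0$, every solution of (2) has bounded $x$ and satisfies $d(t)=O(e^{-\gamma t})$.*

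*Proof.* Constants $C$ do not depend on $\sigma$, on the layer or on the initial state.

*Step 1: the averaged system.* From (5),

$$\frac12\frac d{dt}|\xi_k|^2=-\frac a2|\xi_k|^2+\langle\eta_kF_k(\eta)\rangle .$$

Suppose there is no resonant set, and order the modes as in Section 2.2. Let $\eta'$ be $\eta$ with its $k$th and all earlier coordinates replaced by zero. The Lipschitz bound for the earlier coordinates, followed by monotonicity in the $k$th, gives

$$\eta_kF_k(\eta)\le\eta_kF_k(\eta')+\ell\eta_k^2+C|\xi_k|\sum_{l\text{ before }k}|\xi_l| .$$

The first term on the right has zero average by (1), and $\langle\eta_k^2\rangle=|\xi_k|^2/2$. Hence

$$\frac12\frac d{dt}|\xi_k|^2\le-\frac{a-\ell}2|\xi_k|^2+C|\xi_k|\sum_{l\text{ before }k}|\xi_l| .$$

For a linear layer this holds without the last sum, because $\langle\eta_k\eta_l\rangle=0$ for $l\ne k$. Choose $\gamma<\gamma'<\gamma''<(a-\ell)/2$. In both cases, induction over the modes gives $|\xi(t)|\le Ce^{-\gamma''t}|\xi(0)|$.

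*Step 2: an input-to-state estimate.* Choose $T$ with $Ce^{-\gamma''T}\le\frac12e^{-\gamma'T}$. Apply Lemma 1 with $\varepsilon=\frac12e^{-\gamma'T}$ on consecutive intervals of length $T$. For large $\sigma$ and all $t\ge t_0$, this yields

$$|\chi(t)|\le Ce^{-\gamma'(t-t_0)}|\chi(t_0)|+C\int_{t_0}^te^{-\gamma'(t-s)}|p(s)|\,ds . \tag{7}$$

The same estimate holds for $\tilde\chi$ and $\tilde p$.

*Step 3: boundedness.* By (3), $p$ is ultimately bounded, and by (7) so is $\eta$. Thus, after some time $t_0$, all $x_i$ stay in a ball that does not depend on $\sigma$, on the layer or on $x(0)$.

*Step 4: convergence.* On this ball $b$ and $Dh\,b$ are Lipschitz. Put $Z=\max_{i,j}|z_i-z_j|$. Since $w_k\perp1_N$, equation (4) and Assumption 1 give, for $t\ge t_0$,

$$|\tilde p|\le C\sigma^{-1/2}(|\tilde\chi|+Z),\qquad Z(t)\le e^{-c(t-t_0)}Z(t_0)+C\int_{t_0}^te^{-c(t-s)}|\tilde\chi(s)|\,ds .$$

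Let $Y_1$ and $Y_2$ be the suprema over $s\in[t_0,t]$ of $e^{\gamma(s-t_0)}|\tilde\chi(s)|$ and $e^{\gamma(s-t_0)}Z(s)$. Using (7) for $\tilde\chi$, we obtain

$$Y_1\le C|\tilde\chi(t_0)|+C\sigma^{-1/2}(Y_1+Y_2),\qquad Y_2\le Z(t_0)+CY_1 .$$

For large $\sigma$, both suprema are bounded independently of $t$. ∎

Since the protocols are nondecreasing, the monotonicity hypothesis holds with $\ell=0$ for every layer if

$$\big(w_k^{\mathrm T}1_{\mathcal H(e)}\big)\,\big((\beta_e-\alpha_e)^{\mathrm T}v_k\big)\ge0\quad\text{for every }k\text{ and every hyperedge }e. \tag{8}$$

The following layers have this property.

**Definition 2.** A *star* with gains $\kappa_2,\dots,\kappa_N>0$ is an integral layer which, after relabelling the nodes, reads

$$\dot u_1=\sigma\tau\kappa_2(y_2-y_1),\qquad \dot u_2=\sigma(1-\tau)\kappa_2(y_1-y_2),\qquad \dot u_k=\sigma\kappa_k(y_*-y_k)\quad(k\ge3).$$

Here $0\le\tau\le\frac12$, and $y_*=(1-\tau)y_1+\tau y_2$ is the centre. The nodes $k\ge3$ are the *leaves*.

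For $\tau=0$ this is the ordinary directed star with centre $1$. In general $L^I=\sum_k\kappa_kv_kw_k^{\mathrm T}$, with

$$v_2=(1-\tau)\mathbf e_2-\tau\mathbf e_1,\quad w_2=\mathbf e_2-\mathbf e_1,\qquad v_k=\mathbf e_k,\quad w_k=\mathbf e_k-(1-\tau)\mathbf e_1-\tau\mathbf e_2\quad(k\ge3). \tag{9}$$

The resonant sets of a star are those of the frequencies $\omega_k=\sqrt{\kappa_k}$.

**Theorem 1.** *Let $L^I$ be equivalent to a star. If the gains are distinct, $L^I$ is linearly universal. If there is no resonant set, $L^I$ is universal. In both cases, for any $0<\gamma<\min\{a/2,c\}$, one has $d(t)=O(e^{-\gamma t})$ above a threshold $\sigma_0$ that depends on the proportional layer only through an upper bound on its strength.*

*Proof.* By Proposition 1, it suffices to verify (8). Write $H=\mathcal H(e)$.

Let $k$ be a leaf. If $k\in H$, the first factor in (8) is nonnegative and the second is $(\beta_e)_k\ge0$. If $k\notin H$, the first is nonpositive and the second is $-(\alpha_e)_k\le0$.

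For $k=2$, the first factor vanishes unless $H$ contains exactly one of the nodes $1,2$. If it contains $2$, the product is $(1-\tau)(\beta_e)_2+\tau(\alpha_e)_1$. If it contains $1$, the product is $(1-\tau)(\alpha_e)_2+\tau(\beta_e)_1$. Both are nonnegative. ∎

If a bound on the strength is known before the individual gains are chosen, a hub is not needed.

**Corollary 1.** *For every $\Lambda>0$ and every directed spanning tree, there are positive edge gains with which the tree, used as the integral layer, synchronizes all proportional layers of strength at most $\Lambda$.*

*Proof.* Label the nodes so that the root is $1$ and every other node $i$ has a parent $i'<i$. Give the edge entering $i$ the gain $\kappa_i=m^{-2i}$, where $m\ge2$ is an integer. No set is resonant, since its smallest frequency is not an integer combination of the others.

The eigenvector $v_k$ vanishes at the nodes $i<k$, equals $1$ at $k$, and satisfies

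$$(v_k)_i=\frac{\kappa_i}{\kappa_i-\kappa_k}(v_k)_{i'}\qquad(i>k).$$

As $m\to\infty$, the eigenbasis and its dual therefore converge to (9) with $\tau=0$. For large $m$, all products in (8) are at least $-a/(2\Lambda)$. Proposition 1 applies with $\ell=a/2$. ∎

### 4.2. Necessity of the star topology

**Theorem 2.** *Let $N\ge5$, and suppose that $L^I$ is not equivalent to a star with distinct gains. Then there are a linear proportional layer and a vector $\mu$ such that, for every sufficiently large $\sigma$, some solution of (2) does not synchronize. If $K$ is invertible, $\mu$ is arbitrary and the solution can be chosen with $d(t)$ unbounded.*

*Proof.* If $K$ is singular, there is a nonzero $q\perp1_N$ with $q^{\mathrm T}L^I=0$. Take the empty layer and $\mu=q$. Then

$$\frac d{dt}q^{\mathrm T}y=-aq^{\mathrm T}y+q^{\mathrm T}h(z)+|q|^2 .$$

If $d(t)\to0$, then $q^{\mathrm T}y\to0$ while its derivative tends to $|q|^2$, which is impossible.

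Now let $K$ be invertible. For a linear layer, let $P$ be the operator induced by $L^P$ on $V$, and put

$$\Delta(s)=\det\big(s^2+s(a+P)+\sigma K\big).$$

*Step 1: a root with $\Re s>0$ gives unbounded disagreement.* Let $q$ be a corresponding left null vector, with $q^{\mathrm T}1_N=0$, and put $\varphi=q^{\mathrm T}(sy+u)$. Then

$$\dot\varphi=s\varphi+sq^{\mathrm T}(h(z)+\mu).$$

By (3), the last term has a bound independent of $y(0)$. Hence $\varphi$ grows exponentially when $|q^{\mathrm T}y(0)|$ is large. If $d$ were bounded, $\varphi$ would grow at most linearly.

We may therefore assume that no linear layer gives such a root for all large $\sigma$. We will deduce that $L^I$ is equivalent to a star with distinct gains.

*Step 2: $K$ is diagonalizable with positive eigenvalues.* For $P=0$, each eigenvalue $\kappa$ of $K$ contributes the factor $s^2+as+\sigma\kappa$ to $\Delta$. Unless $\kappa$ is real and positive, this factor has a root with positive real part for all large $\sigma$.

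Suppose that $(\lambda+K)^{-1}$ has a pole of order $m\ge2$ at $\lambda=-\kappa$, with leading coefficient $R\neq0$. Some $R\mathbf e_i$ is nonconstant, so $c_0=(\mathbf e_i-\mathbf e_j)^{\mathrm T}R\mathbf e_i$ is real and nonzero for some $j$. For the single edge $(\{i\},i,j)$,

$$\frac{\Delta(s)}{\det(s^2+as+\sigma K)}=1+s(\mathbf e_i-\mathbf e_j)^{\mathrm T}(s^2+as+\sigma K)^{-1}\mathbf e_i .$$

Substitute $s=\mathrm i\sqrt{\sigma\kappa}+\sigma^{(m-1)/(2m)}\zeta$. As $\sigma\to\infty$, the right-hand side converges locally uniformly in $\zeta\ne0$ to

$$1+\mathrm i\sqrt\kappa\,c_0\,(2\mathrm i\sqrt\kappa\,\zeta)^{-m}.$$

This limit has a zero with $\Re\zeta>0$: for $m\ge3$ its zeros are equally spaced on a circle about the origin, and for $m=2$ their squares are purely imaginary. Hurwitz's theorem then contradicts our assumption.

*Step 3: a determinant inequality.* Let $\Pi$ be the spectral projection of $K$ for an eigenvalue $\kappa$. With $s=\mathrm i\sqrt{\sigma\kappa}+\zeta$,

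$$s^2+s(a+P)+\sigma K=\sigma(K-\kappa)+\mathrm i\sqrt{\sigma\kappa}\,(2\zeta+a+P)+O(1).$$

Split $V=\operatorname{ran}\Pi\oplus\ker\Pi$, and divide the two block rows by $\mathrm i\sqrt{\sigma\kappa}$ and $\sigma$. The determinant converges to a nonzero multiple of $\det(2\zeta+a+\Pi P\Pi)$, taken on $\operatorname{ran}\Pi$.

If $\Pi P\Pi$ had a negative eigenvalue, scaling the layer would make it smaller than $-a$, and Hurwitz's theorem would again give a contradiction. So $\Pi P\Pi$ never has a negative eigenvalue.

For the layer formed by $(H_1,i_1,j_1),\dots,(H_m,i_m,j_m)$, the nonzero eigenvalues of $\Pi P\Pi$ are those of the matrix in (10) below. A real matrix with negative determinant has a negative eigenvalue. Therefore

$$\det\big[(\mathbf e_{i_r}-\mathbf e_{j_r})^{\mathrm T}\Pi\,1_{H_t}\big]_{r,t=1}^m\ge0 . \tag{10}$$

*Step 4: every $\Pi$ has rank one.* For a set $J$ of three nodes, let $\phi_J(x)$ be the restriction of $\Pi x$ to $J$, modulo constants. Call $J$ *full* if $\phi_J$ has rank two.

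Let $J=\{i,j,l\}$ and $H\cap J=H'\cap J=\{i\}$. Apply (10) to the pair $(H,i,j),(H',i,l)$ and to the pair $(H,i,l),(H',i,j)$. The two matrices differ by an exchange of rows, so both determinants vanish. Thus $\phi_J(1_H)$ and $\phi_J(1_{H'})$ are linearly dependent.

Taking the sets $\{i\}$ and $\{i,k\}$ with $k\notin J$, we find that $\phi_J(\mathbf e_i)$ and all $\phi_J(\mathbf e_k)$, $k\notin J$, lie on one line through the origin. This holds for each $i\in J$. If $\phi_J(\mathbf e_k)\neq0$ for some $k\notin J$, the three lines coincide and $J$ is not full.

For a full $J$, the vector $\phi_J(x)$ is therefore a linear function of the restriction of $x$ to $J$. This function fixes the restrictions of all $x\in\operatorname{ran}\Pi$, and these restrictions fill the two-dimensional space. Hence $\Pi x-x$ is constant on every full triple, for every $x$.

Suppose that $\operatorname{rank}\Pi\ge2$. Represent each node by its row in a matrix whose columns represent a basis of $\operatorname{ran}\Pi$. A triple is full exactly when its three points are not collinear. Some full triple exists, and every other node forms a full triple with two of its members. So $\Pi x-x$ is constant on all nodes, and $\Pi$ is the identity of $V$.

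But for the identity, the three hyperedges

$$(\{1,3\},1,2),\qquad(\{1\},1,4),\qquad(\{1,2\},2,3) \tag{11}$$

give in (10) the matrix

$$\begin{bmatrix}1&1&0\\1&1&1\\-1&0&1\end{bmatrix}, \tag{12}$$

whose determinant is $-1$. Thus every $\Pi$ has rank one, and the eigenvalues of $K$ are distinct.

*Step 5: the possible projections.* Write $\Pi=vw^{\mathrm T}$ with $w\perp1_N$, $\max_i v_i=1$ and $\min_i v_i=0$. In this step and the next, subscripts on $v$ and $w$ denote entries. Put $w(H)=w^{\mathrm T}1_H$. The case $m=1$ of (10) says that

$$w(H)(v_i-v_j)\ge0\qquad(i\in H,\ j\notin H). \tag{13}$$

Let $W_+$, $W_-$ and $W_0$ be the sets where $w$ is positive, negative and zero. Taking singletons in (13) gives $v=1$ on $W_+$ and $v=0$ on $W_-$.

Suppose that $|W_+|\ge2$ and $|W_-|\ge2$. By (13), $w(H)=0$ whenever $H$ contains some, but not all, elements of each of these two sets. Two-element sets give $w_i=-w_j$ for all $i\in W_+$ and $j\in W_-$, so $|W_+|=|W_-|$. A set with two elements of $W_+$ and one of $W_-$ then excludes $|W_+|\ge3$. Since $N\ge5$, there is $k\in W_0$. Now $H=\{i,k\}$ gives $v_k\ge1$, whereas $H=\{j,k\}$ gives $v_k\le0$, a contradiction.

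Replacing $(v,w)$ by $(1_N-v,-w)$ if necessary, we may thus assume $W_+=\{i\}$. If $|W_-|\ge2$, the sets $\{j,k\}$ with $j\in W_-$ and $k\in W_0$ show that $v$ vanishes on $W_0$, so $v=\mathbf e_i$. If $W_-=\{j\}$, the sets $\{i,k\}$ show that $v$ has a constant value $\tau\in[0,1]$ on $W_0$. Modulo constants, each projection is therefore of one of two types:

- (I) its range is spanned by some $\mathbf e_i$, and we give it the label $\{i\}$;
- (II) its range is spanned by $(1-\tau)\mathbf e_i-\tau\mathbf e_j$ with $0<\tau<1$, it has $w=\mathbf e_i-\mathbf e_j$, and we give it the label $\{i,j\}$.

*Step 6: assembling the projections.* Two projections of type I have different labels. Let $\Pi$ be of type II with label $\{i,j\}$, and let $v'$ span the range of another spectral projection. Then $\Pi v'=0$, so $v'_i=v'_j$. At each node of its own label, however, $v'$ takes a value that it takes nowhere else. Hence the two labels are disjoint.

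We have $N-1$ disjoint labels among $N$ nodes, so at most one is of type II. After relabelling, the eigenvectors of $K$ are those in (9). Hence $L^I$ is equivalent to a star with distinct gains. ∎

**Remark 1.** For $N\ge5$, no undirected graph is linearly universal, because the projections of $\mathbf e_3$ and $\mathbf e_4$ onto $1_N^\perp$ are not orthogonal. The restriction $N\ge5$ in Theorem 2 is sharp. Consider the complete graph on four nodes, with three different positive weights on its three perfect matchings. It has distinct eigenvalues, and its eigenvectors $(1,1,-1,-1)$, $(1,-1,1,-1)$, $(1,-1,-1,1)$ satisfy (8). It is therefore linearly universal.

### 4.3. Necessity of the arithmetic condition

Nonlinear hyperedges can drive each mode of a resonant set by means of the other modes. We use this to build a stable self-sustained oscillation.

**Theorem 3.** *Let $L^I$ be equivalent to a star that has distinct gains and a resonant set. There is a proportional layer, with protocols that depend on the hyperedge, such that the following holds. For every $\mu$ and all sufficiently large $\sigma$, one has $\limsup_{t\to\infty}d(t)>0$ for a nonempty open set of initial states $x(0)$.*

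*Proof.* Let $S$ be resonant. Add to $S$ every index whose frequency is an integer combination of the frequencies in $S$. The enlarged set is still resonant. Since the frequencies are distinct, $|S|\ge3$, so $S$ contains at least two leaves. Fix one of them, $j$.

Choose $B\subseteq S\setminus\{j\}$ whose frequencies form a basis of the rational span of $(\omega_l)_{l\in S}$, with $2\in B$ if $2\in S$. Put $D=S\setminus B$, and write $\omega_k=\sum_{l\in B}q_{kl}\omega_l$ for $k\in D$. By Kronecker's theorem, the projection $\mathbb T_S$ of $\mathbb T$ onto the coordinates in $S$ is a torus that finitely covers $(\mathbb R/2\pi\mathbb Z)^B$. Its tangent space is given by $\theta_k=\sum_{l\in B}q_{kl}\theta_l$, $k\in D$. Since $S$ is resonant, for each $k\in S$,

$$\theta\in\mathbb T_S,\quad\theta_l=0\ \text{ for all } l\ne k\quad\Longrightarrow\quad\theta_k=0 . \tag{14}$$

Set $A_j=-\delta$, where $\delta\in(0,1)$ will be small. Set $A_l=1$ for $l\in S\setminus\{j\}$, and $A_l=0$ for $l\notin S$. We will make

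$$\mathcal A=\{Ae^{\mathrm i\theta}:\theta\in\mathbb T\}$$

an exponentially stable set of (5). For $l\in S$, write

$$\xi_l=A_lr_le^{\mathrm i\psi_l},\qquad X_l=\eta_l/A_l=r_l\cos(\theta_l+\psi_l).$$

The argument of every protocol will depend only on $X$. For a smooth function $f(X)$, put $I_k[f]=\langle f\cos(\theta_k+\psi_k)\rangle$ and $Q_k[f]=\langle f\sin(\theta_k+\psi_k)\rangle$. For $k\in S$, equation (5) becomes

$$\dot r_k=-\frac a2r_k+I_k[F_k/A_k],\qquad r_k\dot\psi_k=-Q_k[F_k/A_k]. \tag{15}$$

Call $f$ a *pump for $k$* if, at $(r,\psi)=(1,0)$, it satisfies $I_k[f]>0$ and, in the case $k\in D$, also

$$\partial_{\psi_k}Q_k[f]>\sum_{l\in D\setminus\{k\}}\big|\partial_{\psi_l}Q_k[f]\big| .$$

This property is preserved by positive scaling and by $C^1$-small perturbations. Since the frequencies are distinct, it is also preserved by adding constants or multiples of $X_l$ with $l\ne k$.

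*Step 1: pumps exist.* Consider

$$f_k=\exp\sum_{l\in S\setminus\{k\}}\nu_lX_l,$$

with positive weights $\nu_l$ that may depend on $k$. At $(r,\psi)=(1,0)$, let $\mathbb E$ denote expectation for the probability measure on $\mathbb T_S$ with density proportional to $f_k$.

For $k\in B$, we need $\mathbb E\cos\theta_k>0$. Take any positive weights and multiply them by a large factor. By (14), the measure concentrates at $\theta=0$, so the inequality holds.

For $k\in D$, we need

$$\mathbb E\cos\theta_k>\sum_{l\in D\setminus\{k\}}\nu_l\,\big|\mathbb E(\sin\theta_l\sin\theta_k)\big| . \tag{16}$$

Take $\nu_l=\nu$ on $D\setminus\{k\}$ and $\nu_l=\nu'$ on $B$. As $\nu'\to\infty$, the measure converges to a measure on the finite group where $\theta_l=0$ for all $l\in B$. Its masses are proportional to $\exp(\nu\sum_{l\in D\setminus\{k\}}\cos\theta_l)$. By (14), the mass away from $0$ is exponentially small in $\nu$. So (16) holds if we choose first $\nu$ and then $\nu'$ large.

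*Step 2: hyperedges realize pumps.* For $\rho_2,\dots,\rho_N\ge0$ with sum at most $\frac12$, the vector

$$\alpha(\rho)=\Big(1-\sum_{l\ge3}\rho_l\Big)\big((1-\tau)\mathbf e_1+\tau\mathbf e_2\big)+\rho_2(\mathbf e_2-\mathbf e_1)+\sum_{l\ge3}\rho_l\mathbf e_l$$

is a probability vector, and $\alpha(\rho)^{\mathrm T}y=y_*+\sum_l\rho_l\eta_l$.

For each $k\in S$ we define a hyperedge $e_k$ whose contribution to $F_k/A_k$ is a pump for $k$. Each has $\beta=\mathbf e_j$, its tails are the support of $\alpha$, and unspecified $\rho_l$ are zero. All protocols are given on $[-4,4]$ and continued by constants. This interval contains their arguments whenever all $r_l\le2$.

(a) The hyperedge $e_j$ has the single head $j$. Let $\nu_l$ be the weights of $f_j$. Fix $\lambda$ so large that $\rho_l=\nu_l/\lambda$, $l\in S\setminus\{j\}$, is admissible, and take $\alpha=\alpha(\rho)$. The argument of the protocol is $s=\sum_l\rho_lX_l+\delta X_j$. Take

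$$g(s)=C_1s+1-e^{\lambda s},\qquad C_1=\lambda e^{4\lambda},$$

which is nondecreasing on $[-4,4]$. By (9), this hyperedge acts only on mode $j$. Up to the factor $1/\delta$, a constant, and multiples of $X_l$ with $l\ne j$, its contribution to $F_j/A_j$ is

$$f_j\,e^{\lambda\delta X_j}-C_1\delta X_j .$$

This is a pump for $j$ when $\delta$ is small.

(b) For a leaf $k\in S\setminus\{j\}$, the hyperedge $e_k$ has heads $\{j,k\}$. Let $\nu_l$ be the weights of $f_k$. Take $\alpha=\alpha(\rho)$ with $\rho_l=\delta\nu_l/\nu_j$ for $l\in S\setminus\{j,k\}$, which is admissible for small $\delta$. With $g(s)=e^{\nu_js/\delta}-1$, the contribution to $F_k$ is $f_k-1$. This hyperedge acts only on modes $k$ and $j$. We now fix $\delta$ small enough for (a) and (b).

(c) If $2\in S$, the hyperedge $e_2$ has heads $\{2,j\}$, and $\alpha$ is uniform on the leaves in $S\setminus\{j\}$. Its argument is a combination of all $X_l$, $l\in S\setminus\{2\}$, with positive coefficients. Since $2\in B$, Step 1 shows that $g(s)=e^{\lambda's}-1$ gives a pump for $2$ when $\lambda'$ is large.

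*Step 3: stability of $\mathcal A$.* The right-hand sides of (15) are invariant under translations of $\psi$ along $\mathbb T_S$. They therefore define an autonomous system in $r$ and in the variables

$$\epsilon_k=\psi_k-\sum_{l\in B}q_{kl}\psi_l,\qquad k\in D .$$

The symmetry $\theta\mapsto-\theta$ gives $Q_k=0$ at $\psi=0$, for every $r$. Hence $\dot\epsilon=0$ and $\partial\dot\epsilon/\partial r=0$ at $\epsilon=0$.

Order $S$ as follows: first $2$ if it belongs to $S$, then the rest of $B$, then $D\setminus\{j\}$, and finally $j$. The equations for $r_k$ and $\epsilon_k$ involve only $e_k$ and earlier hyperedges. In this order, multiply each protocol by a sufficiently large constant. By the pump property, we can arrange at $(r,\epsilon)=(1,0)$ that:

- each $\dot r_k$ has a positive value $c_k$;
- the matrix $\partial\dot\epsilon/\partial\epsilon$ has negative diagonal and is strictly diagonally dominant by rows.

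Next add a proportional copy of the star's link for each mode $k\in S$, with protocol a positive multiple of $s^m$, where $m$ is odd. For $k=2$ this means the two edges between nodes $1$ and $2$, weighted as in Definition 2. The copy adds a negative multiple of $\eta_k^m$ to $F_k$ and acts on no other mode. It does not change $Q_k$. Choose its coefficient so that it adds $-c_kr_k^m$ to $\dot r_k$.

Now $(r,\epsilon)=(1,0)$ is an equilibrium. For large $m$, the block $\partial\dot r/\partial r$ also has negative diagonal and is strictly diagonally dominant. The Jacobian is block triangular, so it is Hurwitz by Gershgorin's theorem. For $k\notin S$, equation (1) and the enlargement of $S$ give $\dot\xi_k=-\frac a2\xi_k$. Thus $\mathcal A$ is locally exponentially stable for (5).

*Step 4: return to the network.* Choose $0<\varrho<\frac18$ and $T>0$ such that every solution of (5) starting within $\varrho$ of $\mathcal A$ stays within $\frac18$ of $\mathcal A$, and is within $\varrho/2$ of it at time $T$. Take $z(0)$ in a fixed ball and $y(0)$ in a small neighbourhood of $\sum_kA_kv_k$. For large $\sigma$, the vector $\tilde\chi(0)$ is within $\varrho$ of $\mathcal A$.

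As long as $\tilde\chi$ stays within distance $1$ of $\mathcal A$, equations (3) and (6) bound $x$ independently of $\sigma$ and $t$. Hence $\tilde p=O(\sigma^{-1/2})$ by (4). For large $\sigma$, the error in Lemma 1 on an interval of length $T$ is then less than $\varrho/2$. The rotation $e^{\mathrm i\Omega t}$ is an isometry that preserves $\mathcal A$. By induction, $\tilde\chi$ is within $\varrho$ of $\mathcal A$ at all multiples of $T$, and within $\frac14$ of it at all times.

Finally, let $k\in S\setminus\{j\}$. On each of these intervals, with $t$ measured from its start, $\eta_k$ is within $\frac18$ of $\Re(e^{\mathrm i\Omega_kt}\xi_k)$. Here $|\xi_k|\ge\frac78$, and $\dot\xi_k$ is bounded independently of $\sigma$. For large $\sigma$, it follows that $|\eta_k|\ge\frac12$ at some time in every interval. ∎

Theorems 1–3 together solve the problem of Section 3.

**Corollary 2.** *Let Assumption 1 hold and let $N\ge5$. An integral layer is linearly universal if and only if it is equivalent to a star with distinct gains. It is universal if and only if it is equivalent to a star without a resonant set.*

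**Remark 2.** The counterexamples give weight zero to some heads, but this is inessential. An eigenvalue of $\Pi P\Pi$ with real part below $-a$ and the pump property both survive small changes of the head weights. Corollary 2 therefore remains true if all weights are required to be positive.

## 5. Applications

### 5.1. Lorenz systems with heterogeneous constant disturbances

Consider the Lorenz systems used in [6], coupled through their first component. Here $a=10$ and, for $z=[z^{(1)};z^{(2)}]$,

$$h(z)=10z^{(1)},\qquad b(y,z)=\begin{bmatrix}y(28-z^{(2)})-z^{(1)}\\ yz^{(1)}-\frac83z^{(2)}\end{bmatrix}.$$

The contraction of this subsystem is well known from drive-response synchronization [14]. For $\zeta=z-z'$,

$$\zeta^{\mathrm T}\big(b(y,z)-b(y,z')\big)=-\zeta_1^2-\tfrac83\zeta_2^2 .$$

Moreover, $b(y,[0;28])$ does not depend on $y$. So Assumption 1 holds with $c=1$.

Take the proportional layer (11) on $N\ge4$ nodes, with common gain $\sigma_P$. Its nonzero eigenvalues are $\sigma_P$ times those of (12), which solve

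$$(\lambda-1)^3-(\lambda-1)+1=0 .$$

One of them is $\lambda\approx-0.3247$. If the integral layer is the complete graph, $\Delta$ has the factor $s^2+(10+\sigma_P\lambda)s+\sigma N$. For $\sigma_P\ge31$, its middle coefficient is negative. By Step 1 of the proof of Theorem 2, there are then solutions with unbounded disagreement for *every* $\sigma>0$. The compensation by a complete layer thus has a limited range.

By contrast, the star with gains $\kappa_k=4^k$ has no resonant set. For any $\sigma_P>0$ and any disturbances, it synchronizes this network from all initial states once $\sigma$ is large. The same holds for every other hypergraph, and with the protocol $\tanh$ in the proportional layer. Any exponential rate $\gamma<1$ is attained for large enough $\sigma$.

### 5.2. Choice of the gains

Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ [15]. A star whose gains are distinct primes is therefore universal for every $N$.

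The gains $1,2,\dots,N-1$ behave differently. They are distinct, so this star is linearly universal for every $N$. By the same independence result, no term of

$$1,\ \sqrt2,\ \sqrt3,\ 2,\ \sqrt5,\ \sqrt6,\ \sqrt7,\ 2\sqrt2$$

is an integer combination of the later ones, so the star is universal for $N\le9$. For $N\ge10$, the gains $1,4,9$ give the resonant frequencies $1,2,3$. By Theorem 3, the star is then not universal.

## 6. Conclusion

For Lorenz-type nodes and $N\ge5$, we determined all linear integral layers that synchronize every directed hypergraph at large gain. Linear protocols already force the layer to be equivalent to a star with distinct gains. Nonlinear monotone protocols add an arithmetic condition on the gains, and its failure allows a stable oscillation of finite amplitude.

The proofs give no explicit value of the threshold $\sigma_0$. The construction in Theorem 3 uses different protocols on different hyperedges, so the exact condition for one prescribed protocol, such as $\tanh$, may be weaker. Nonlinear integral layers and coupling through several state variables also remain open.
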